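# The Lempel–Ziv Test of Serial Independence and Markov Order: Limit Law and Sample Size for Positive Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Ryabko–Astola test of the hypothesis that a finite-alphabet source has memory at most $m$, applied with the LZ77 code (unbounded window, fixed-length fields). For every null source with positive transition probabilities, the test statistic is asymptotically normal with variance of order $t/\log t$, where $t$ is the sample size. This also holds conditionally on the transition counts. We then study positive Markov alternatives of bounded order that have the same $(m+1)$-letter marginals and a small entropy gap $\delta$. For almost every null source the following holds. If $m=0$, calibration by shuffling reduces the required sample size from exponential to at most quasi-polynomial in $1/\delta$. If $m\ge1$, some alternatives of order $2m$ are compressed worse than their own shuffles. Against them the shuffle test needs $\exp((c+o(1))/\sqrt\delta)$ letters, with an explicit $c>0$, and no one-sided threshold depending on the counts improves this exponent.

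## I. Introduction

Compression is a common way of looking for serial dependence in a symbolic time series. Ryabko and Astola [16] turned it into a rigorous test of the hypothesis $H_0$ that the source is Markov with memory at most $m$. They subtract the length of the compressed sample from its empirical entropy of order $m$, and reject if the difference exceeds $\log(1/\alpha)$. The level is at most $\alpha$ for every uniquely decodable code, and the test is consistent for every universal code.

They proposed using ordinary archivers, for which the law of the code length is unknown. In their later simulations [17], however, archivers had less power than a code built for Markov sources. This raises two questions. What is the null law of the statistic for an archiver? And does the loss of power come from the conservative threshold, or from the archiver itself?

We answer both questions for LZ77 [13, 20], the scheme behind many archivers, with an unbounded window and for Markov sources with positive transition probabilities.

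The two terms of the statistic usually fluctuate by order $\sqrt t$, and these fluctuations cancel. We show that the remainder is Gaussian on the scale $\sqrt{t/\log t}$. For nonlattice sources we find its variance in closed form.

For the second question, compare the sample with a random rearrangement having the same transition counts. One expects the sample to be shorter after compression, by about $t\delta$, where $\delta=h_m-h_\infty$ is the entropy gap. For almost every null source, and for nearby alternatives of bounded order whose gap is not too small, the gain turns out to be
$$t\,(\delta-\theta/\log t)$$
to leading order, with an explicit $\theta$. The gap $\delta$ is quadratic in the distance from $H_0$, whereas $\theta$ is generally linear and can have either sign. It vanishes when $m=0$. When $m\ge1$ it can outweigh $\delta$ until $t$ is exponential in $1/\sqrt\delta$.

The closest earlier results are these. Redundancy bounds for LZ77 were given by Savari [18]. A. J. Wyner [19] found the redundancy and phrase-length law of its fixed-database version. Kontoyiannis [12] studied fluctuations of code lengths on the scale $\sqrt t$. For LZ78 and memoryless sources, central limit theorems are due to Aldous and Shields [1] and to Jacquet and Szpankowski [8]; Markov sources are studied in [9]. Exact tests of Markov order by shuffling appear in [3, 15]. We know of no earlier limit law for the LZ77 statistic considered here, or of a sharp threshold for its calibrated version.

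Our proofs borrow Poisson and renewal approximations for match lengths [10, 19], and the Diophantine contour argument of Flajolet, Roux and Vallée [6]. The state at a phrase boundary also plays a role in [9], and Merhav [14] uses the chain of these states for a fixed dictionary.

Section II contains definitions, and Section III describes the tests and results. The proofs are in the Appendix.

## II. Definitions and Preliminaries

Let $A$ be a finite alphabet containing the letters $0$ and $1$. Logarithms are natural, and code lengths are measured in nats. Let $M_k(A)$ be the set of stationary ergodic Markov sources with memory at most $k$. Let $M_k^+(A)$ consist of those whose transition probabilities are all positive. "Almost every" refers to Lebesgue measure on these probabilities.

**2.1 Sources.**

For a two-sided process $X$ with law $p\in M_k^+(A)$, put
$$f=-\log p(X_0|X_{-k}^{-1}),\qquad I=\log\frac{p(X_1^k|X_{-k+1}^0)}{p(X_1^k)},\qquad F_p=fI .$$
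Thus $f$ is the information in the present letter, and $I$ is the information density between past and future. Neither changes when $k$ is increased, and $I=0$ for an i.i.d. source. The entropy rate is $h=h(p)=Ef$. With $\gamma_E$ denoting Euler's constant, define
$$\Lambda(p)=\gamma_E+\frac{E(f^2/2-fI)}h,$$
$$v(p)=\frac{\pi^2}6+\frac{E(f^3/3-f^2I+fI^2)}h-\left(\frac{E(f^2/2-fI)}h\right)^2 .$$

The source is *lattice* if the sums of $f$ over one period, for all periodic sequences, lie in one discrete subgroup of $\mathbb R$. It is *Diophantine* if there is a constant $C$ such that
$$\left|\frac{\log p(0|0^k)}{\log p(1|1^k)}-\frac ij\right|\ge\frac1{Cj^{C}}\qquad\text{for all integers } i \text{ and } j\ge1 .$$
Almost every source is Diophantine, and Diophantine sources are nonlattice. By the theory of linear forms in logarithms [2], the condition holds whenever the two probabilities are rational and multiplicatively independent.

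**2.2 The Lempel–Ziv code.**

A word $x=x_1^t$ is cut into phrases from left to right. Each phrase is the shortest next block that has no occurrence starting at an earlier position. The last phrase may be incomplete. Let $z(x)$ be the number of phrases.

The code $\varphi$ begins with a flag bit. If no phrase is longer than $\log^2t$, each phrase is described by three fields of fixed length: a position, a length and a letter. In this case
$$|\varphi(x)|=b_tz(x)+O(1),\qquad b_t=\log t+2\log\log t+O(1).$$
Otherwise $x$ is sent uncompressed. This code is uniquely decodable.

## III. The Tests

Let $S(x)$ consist of the first $m$ letters of $x$ and the counts $\nu(w)$ of all words $w\in A^{m+1}$ in $x$. The empirical entropy $h_m^*$ is given by
$$(t-m)h^*_m(x)=-\sum_{u\in A^m}\sum_{a\in A}\nu(ua)\log\frac{\nu(ua)}{\sum_{a'}\nu(ua')} .$$
The *original test* of [16] rejects $H_0$ if
$$T_t=(t-m)h_m^*(x)-|\varphi(x)|>\log(1/\alpha).$$
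More generally, a *calibrated test* is any test of level $\alpha$ on $M_m(A)$ that rejects when $|\varphi(x)|<c_t(S(x))$, for some function $c_t$.

A *shuffle* $x'$ of $x$ is a uniformly random word with $S(x')=S(x)$. The *shuffle test* rejects if
$$P\big(|\varphi(x')|\le|\varphi(x)|\ \big|\ x\big)\le\alpha .$$
Under $H_0$, words with the same $S$ are equally likely, so this is a calibrated test. Write
$$G_t=|\varphi(x')|-|\varphi(x)| .$$

**Theorem 1.** *Let $x$ be generated by $p\in M_m^+(A)$, $m\ge0$. There are numbers*
$$a_t\sim-2h\,t\,\frac{\log\log t}{\log t},\qquad V_t\asymp\frac t{\log t},$$
*with the following properties.*

*i) $(T_t-a_t)/\sqrt{V_t}$ converges in law to $N(0,1)$.*

*ii) Its conditional law given $S(x)$ converges to $N(0,1)$ in probability. In particular, $G_t/\sqrt{2V_t}$ converges in law to $N(0,1)$.*

*iii) If $p$ is nonlattice, then $V_t\sim v(p)\,h\,t/\log t$.*

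**Comment.** The function $v(p)h(p)$ is continuous and can be estimated from the counts. Hence one shuffle and two runs of the compressor give a test whose Type I error tends to $\alpha$ at every positive nonlattice null source.

We turn to power. Fix $p\in M_m^+(A)$ and $k>m$. Let $Q_k(p)$ be the set of sources $q\in M_k^+(A)$, $q\ne p$, that agree with $p$ on words of length $m+1$. For such $q$ put
$$\delta(q)=h(p)-h(q),\qquad\theta(q)=E_qF_p-E_pF_p .$$
Here $\delta(q)=h_m(q)-h_\infty(q)$ is the entropy gap. Let $\|q-p\|$ be the maximum distance between the $(k+1)$-letter marginals. The gap is the $q$-average of the Kullback–Leibler divergences between the transition laws of $q$ and $p$. Therefore $\delta\asymp\|q-p\|^2$ and $\theta=O(\sqrt\delta)$ as $q\to p$.

**Theorem 2.** *Let $p\in M_m^+(A)$ be Diophantine and let $k>m$. There is $\gamma>0$ with the following property. Suppose $x_1^t$ is generated by $q_t\in Q_k(p)$, where*
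$$q_t\to p,\qquad\delta_t=\delta(q_t)\ge\exp(-(\log t)^\gamma).$$
*Then, with $\theta_t=\theta(q_t)$,*
$$G_t=t\delta_t-\frac{t\theta_t}{\log t}+o_P\!\left(t\delta_t+\frac{t|\theta_t|}{\log t}\right).$$

**Theorem 3.** *Under the conditions of Theorem 2, put $r_t=\theta_t/(\delta_t\log t)$.*

*i) If $\limsup r_t<1$, the power of the shuffle test tends to $1$.*

*ii) If $\liminf r_t>1$, its power tends to $0$, and every calibrated test has power at most $\alpha+o(1)$.*

*iii) The power of the original test tends to $1$ if $\liminf\delta_t\log t/\log\log t>2h(p)$. It tends to $0$ if the upper limit is less than $2h(p)$.*

The limits in these theorems may be taken along any sequence of sample sizes. The next claim shows that case ii) occurs.

**Claim 1.** *If $m=0$, then $\theta\equiv0$. If $m\ge1$, then for almost every $p\in M_m^+(A)$ there are sources $q_\varepsilon\in Q_{2m}(p)$ with $q_\varepsilon\to p$ and $\theta/\sqrt\delta\to c>0$ as $\varepsilon\downarrow0$.*

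Let $\alpha<1/2$. Define $t^*(q)$ as the least sample size from which on the power against $q$ stays at least $1/2$.

**Claim 2.** *Let $p\in M_m^+(A)$ be Diophantine and let $q\to p$ in $Q_k(p)$.*

*i) For the original test, $\log t^*\sim2h(p)\,\delta^{-1}\log(1/\delta)$.*

*ii) If $m=0$, the shuffle test has $\log t^*=O((\log(1/\delta))^{1/\gamma})$.*

*iii) If $\theta/\sqrt\delta\to c>0$, the shuffle test has $\log t^*\sim c/\sqrt\delta$. Every sequence of calibrated tests has $\log t^*\ge(c-o(1))/\sqrt\delta$.*

For example, take $A=\{0,1\}$, $m=1$, $p(0|0)=0.9$ and $p(1|1)=0.8$. Subtract $\varepsilon$ from the probabilities of $000$ and $101$, and add it to those of $001$ and $100$. Then
$$c=\frac{(\log4.5)^2}{\sqrt{2500/27}}\approx0.235 .$$
The likelihood ratio test of order one against order two [4] detects these alternatives with $O(1/\delta)$ letters.

## IV. Conclusion

For almost every null source, the exponential sample size of the original LZ77 test of serial independence is caused by its threshold. For tests of positive Markov order, part of the loss lies in the code itself. Phrases tend to end at surprising letters, and the next pointer ignores the context left by those letters. The resulting cost is $E(fI)/h$ nats per phrase. Weak additional memory can change this cost at first order, while it changes the entropy only at second order.

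A sample that compresses unusually badly is therefore also evidence against $H_0$. The proof of Theorem 3 shows that, under its conditions, the two-sided shuffle test has power tending to one whenever $r_t$ stays away from $1$.

We have not treated zero transition probabilities, bounded windows, or the entropy coding of fields used in practical archivers. We also do not know whether the bound in Claim 2 ii) can be made polynomial.

## V. Appendix

**5.1 Conventions.**

Let $p\in M_k^+(A)$ with $k\ge1$, which includes i.i.d. sources. Positive constants $c,C$ and $O$-terms depend only on $|A|$, $k$ and a lower bound for the transition probabilities, except in Lemmas 4 and 5 and their applications. Terms $o(1)$ may depend on $p$. Let $\mathcal F_n=\sigma(X_1^n)$.

A *state* is a word $s\in A^k$, and $s\circ w$ denotes the last $k$ letters of $sw$. An *edge* is a word $e=sa\in A^{k+1}$. Put
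$$\iota(w)=-\log p(w),\qquad\iota(w|s)=-\log p(w|s),\qquad f(e)=\iota(a|s).$$
Positivity gives two standard facts.

(P1) The joint law of past and future has a density in $[c,C]$ with respect to the product of their laws. Across a gap of $d$ letters the density is $1+O(e^{-cd})$.

(P2) We have $c\le\iota(wa)-\iota(w)\le C$. Hence $p(w)\le e^{-c|w|}$, and for $\psi\ge0$,
$$\sum_wp(w)\,\psi(\iota(w)-\log n)\le C\sum_{i\in\mathbb Z}\ \sup_{[i,i+1]}\psi. \tag{1}$$

We use the Markov renewal theorem [5] in the following form. Let $Y$ have law $p(\cdot|s)$ and successive edges $e_l$. If each $\psi(e,\cdot)$ is continuous and decays exponentially at $\pm\infty$, then
$$E\sum_{l\ge1}\psi\big(e_l,\iota(Y_1^l|s)-y\big)=R_\psi(y+\chi(s))+o(1),\qquad y\to\infty. \tag{2}$$
In the nonlattice case $\chi=0$, and $R_\psi$ is the constant $h^{-1}\sum_ep(e)\int\psi(e,x)\,dx$. In the lattice case, with maximal span $d$, the function $\chi$ satisfies $f(sa)\equiv\chi(s\circ a)-\chi(s)\pmod d$, and $R_\psi$ is bounded and has period $d$.

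**5.2 The dictionary.**

Let $D_n$ be the set of subwords of $X_1^n$, including the empty word, and let $\rho_n(w)=P(w\notin D_n)$. Put $L=\lceil K\log n\rceil$ and $r=\lceil c_0\log n\rceil$, with $K$ large and $c_0$ small.

Call a word *simple* if no block of length $r$ occurs twice in it. A random word of length at most $8L$ fails to be simple with probability at most $CL^2e^{-cr}=O(n^{-c})$.

**Lemma 1.** *a) We have*
$$\rho_n(w)\le Ce^{-cnp(w)},\qquad0\le\rho_n(w)-\rho_{n+1}(w)\le Cp(w)e^{-cnp(w)}.$$

*b) Let $w$ be simple, with $|w|\le L$ and $np(w)\le\log^2n$. Then $\rho_n(w)=e^{-np(w)}+O(n^{-1/3})$. If two such words $w,w'$ start at positions $j<j'$ of one simple word, then*
$$P(w,w'\notin D_n)=e^{-np(w)-np(w')}+O\big(n^{-1/3}+np(w')e^{-c(j'-j)}\big).$$

*c) We have $\sum_wp(w)(|w|+\log n)^4\,|\rho_n(w)-e^{-np(w)}|=O(n^{-c})$.*

*Proof.* a) Let $l=|w|\ge1$. Let $N$ count the occurrences of $w$ starting in the first half of a block of $2l$ letters. Then $EN=lp(w)$ and
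$$EN^2\le lp(w)\Big(1+2\sum_{d\ge1}e^{-cd}\Big).$$
So $P(N>0)\ge c\,lp(w)$, and by (P1) this also holds conditionally on earlier blocks. Using $\lfloor n/2l\rfloor$ blocks gives the first bound, because $lp(w)$ is bounded. For the second, a first occurrence ending at $n+1$ has probability at most $Cp(w)\rho_{n+1-l}(w)$.

b) Consider the set of one or two words in question, and let $y$ be $n$ times the sum of their probabilities. Let $\Omega$ be the sum of the probabilities of all placements of two distinct overlapping occurrences, the earlier of which starts at position $1$.

Group the starting positions into segments of length $\lfloor\sqrt n\rfloor$, separated by gaps of length $2L$. An occurrence starts at a discarded position with probability $O(yL/\sqrt n)$. By (P1), the segments are independent up to a total variation error $O(n^{-10})$. By Bonferroni's inequalities, an occurrence starts in a given segment with probability
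$$\lfloor\sqrt n\rfloor\,y/n+O(\sqrt n\,\Omega+y^2/n).$$
Multiplying, we find that the probability of no occurrence is
$$e^{-y}+O\big(n\Omega+(1+y)^2L/\sqrt n\big).$$

For small $c_0$, our words have length at least $r$. Overlaps shorter than $r$ contribute at most $rC^{r+1}y^2/n=O(n^{-1/2})$ to $n\Omega$. By simplicity, the only possible longer overlap is that of $w$ and $w'$ with shift $j'-j$. Its probability is at most $Ce^{-c(j'-j)}p(w')$.

c) For $|w|>L$, use $|\rho_n(w)-e^{-np(w)}|\le np(w)\le ne^{-c|w|}$. For $np(w)>\log^2n$, use a). The remaining simple words are covered by b), and the others have total probability $O(n^{-c})$ at each length. ∎

The second part of the next lemma shows that fluctuations of the dictionary do not contribute to the limit law.

**Lemma 2.** *Let $Z=\sum_{w\in D_n}c(w)$, where the numbers $c(w)$ are nonrandom and $|c(w)|\le p(w)$. Then $\operatorname{Var}Z\le C\log n/n$.*

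*For states $u,s$, let $Z_n^{u,s}$ be the sum of $p(w)$ over the words of $D_n$ that begin with $u$ and end with $s$. For fixed $p$,*
$$\operatorname{Var}Z_n^{u,s}=o(\log n/n).$$

*Proof.* The dictionary has at most $n$ words of each length. Words longer than $L$ therefore contribute $O(n^{-10})$, and we drop them. Decompose $Z-EZ$ into martingale differences along $\mathcal F_{iL}$.

For the $i$th difference let $J=((i-1)L,(i+1)L]$, and let $J^a$ be $J$ enlarged by $aL$ on each side. Write $Z=Z'+Z''$, where $Z'$ is the sum over words having an occurrence disjoint from $J$. Then $|Z'|\le L+1$, and $Z'$ depends only on letters outside $J$. By (P1) it contributes $O(Le^{-cL})$ to the difference. So the variance of this difference is at most $2\operatorname{Var}Z''+O(n^{-10})$.

Each word counted in $Z''$ is $X_B$ for an interval $B$ that meets $J$ and has length at most $L$. It must be absent from a fixed interval of length at least $n/3$ outside $J^1$. Condition on $X_{J^1}$, and apply (P1), Lemma 1a) and Minkowski's inequality. The conditional $L^2$ norm of $Z''$ is at most
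$$C\sum_Bp(X_B)e^{-cnp(X_B)}\le CL/n. \tag{3}$$
Indeed, there are at most $3L$ left endpoints, and for each of them $p(X_B)$ decreases geometrically with $|B|$. Summing over the $O(n/L)$ differences proves the first assertion.

For the second, it suffices to show that $\operatorname{Var}Z''=o(L^2/n^2)$ uniformly over the windows with $J^3\subset[1,n]$. Terms with $|\iota(X_B)-\log n|\ge R$ contribute at most $Ce^{-R}L/n$ to (3). We may thus fix $R$ and multiply $c(w)$ by a continuous cutoff in $\iota(w)-\log n$, equal to $1$ on $[-R,R]$ and supported in $[-R-1,R+1]$. Constants may now depend on $R$.

Each left endpoint has a bounded number of nonzero terms, so $nZ''/L$ is bounded. We must show that it differs from a constant by $o_P(1)$.

With probability tending to one, $X_{J^3}$ is simple. The words $X_B$ with $c(X_B)\ne0$ are then distinct, and $X_B$ is counted exactly when it does not occur in $[1,n]\setminus J^2$. By (P1), we may replace the letters outside $J^2$ by those of an independent copy $X'$. Allowing also the occurrences in $X'$ that meet $J^2$ changes the sum with probability $O(L^2/n)$. So it suffices to consider
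$$L^{-1}\sum_Bnc(X_B)\,1\{X_B\notin D_n'\},$$
where $D'_n$ is the dictionary of $X'$. Given a simple $X_{J^1}$, Lemma 1b) bounds the covariance of terms with left endpoints $j,j'$ by $Ce^{-c|j-j'|}+o(1)$. Hence the indicators may be replaced by $e^{-np(X_B)}$.

By the law of large numbers, with probability tending to one all contributing intervals have length $(1+o(1))h^{-1}\log n$. Up to $o(L)$ terms, the condition that $B$ meets $J$ therefore confines its left endpoint to a nonrandom interval. It remains to prove a law of large numbers, over $O(L)$ consecutive values of $j$, for
$$U_j=1\{X_{j+1}^{j+k}=u\}\sum_{i>j+k}\psi\big(X_{i-k}^i,\ \iota(X_{j+1}^i)-\log n\big).$$
Here $\psi$ is fixed, continuous and compactly supported.

Let $R'$ be large, and let $\tau_j$ be the first $i$ with $\iota(X_{j+1}^i)\ge\log n-R'$. Apply (2) at time $\tau_j$, with $y=\log n-\iota(X_{j+1}^{\tau_j})$ and the current state $s'$. In the lattice case, when $X_{j+1}^{j+k}=u$,
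$$y+\chi(s')\equiv\log n-\iota(u)+\chi(u)\pmod d .$$
In both cases, therefore, $E(U_j|\mathcal F_{\tau_j})$ is a bounded nonrandom multiple of $1\{X_{j+1}^{j+k}=u\}$, up to an error that tends to zero with $1/R'$, uniformly for large $n$. The average of these indicators has variance $O(1/L)$.

Finally, $U_j$ is determined by time $\tau_j+CR'$. By (P1) and (P2), $\tau_{j'}\ge\tau_j+c(j'-j)-C$ for $j'>j$. So the bounded variables $U_j-E(U_j|\mathcal F_{\tau_j})$ are orthogonal at distances greater than a constant times $R'$. Their average tends to zero in $L^2$. Let $n\to\infty$, then $R'\to\infty$, and then $R\to\infty$. ∎

**5.3 One phrase.**

For a prefix-closed set $D$, let $W(Y,D)$ be the shortest prefix of $Y$ outside $D$. Suppose $D$ has at most $n$ words of each length, $H$ is a function on words with polynomial growth, and $Y$ has law $p(\cdot|s)$. Telescoping gives
$$EH(W(Y,D))=H(\emptyset)+\sum_{w\in D}p(w|s)\,\partial H(w), \tag{4}$$
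where $\partial H(w)=\sum_ap(a|s\circ w)H(wa)-H(w)$.

Let $\bar E_{n,s}$ denote expectation for $W=W(Y,D_n)$, with $Y$ independent of $D_n$. If $w^-$ is $w$ without its last letter, the probability of $W=w$ is
$$p(w|s)\big(\rho_n(w)-\rho_n(w^-)\big). \tag{5}$$
Put $\eta=\iota(W)-\log n$. The last factor in (5) is at most $C\min(e^{-cnp(w)},np(w))$, so (1) gives $\bar E_{n,s}\eta^4\le C$.

Let $K_n(s,\cdot)$ be the law of $s\circ W$, and let $\ell_n(s)=\bar E_{n,s}\iota(W|s)$. For large $n$ we have $|W|\ge k$ with high probability. By (P1), all rows of $K_n$ then dominate a common measure of mass $c$. So $K_n$ has a unique stationary law $\nu_n$. Define
$$\lambda_n=\nu_n\ell_n,\qquad g_n=\sum_{i\ge0}K_n^i(\ell_n-\lambda_n),$$
$$\xi_n(s,w)=\iota(w|s)-\lambda_n+g_n(s\circ w)-g_n(s).$$
Then $\bar E_{n,s}\xi_n=0$. Put $v_n(s)=\bar E_{n,s}\xi_n^2$ and $v_n=\sum_s\nu_n(s)v_n(s)$.

**Lemma 3.** *For large $n$ we have $\lambda_n=\log n+O(1)$, $|g_n|\le C$ and $c\le v_n(s)\le C$. Each of $K_n,\lambda_n,g_n,v_n(s),v_n$ changes by $O(1/n)$ when $n$ increases by one. If $p$ is nonlattice, then $v_n\to v(p)$.*

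*Proof.* The upper bounds follow from the moment bound for $\eta$ and the common minorant. In particular, $\xi_n=\eta+O(1)$. For fixed $R$, Lemma 1c) shows that the first prefix of $Y$ with information above $\log n+R$ lies in $D_n$ with probability at least $c(R)>0$. Taking $R$ large enough that $\eta>R$ implies $\xi_n>1$ gives $v_n(s)\ge c$.

By Lemma 1a) and (1),
$$\sum_wp(w)\big(1+|\iota(w)-\log n|\big)\big(\rho_n(w)-\rho_{n+1}(w)\big)\le C/n .$$
With (4), this bounds the increments of $K_n$ and $\ell_n$. Under the minorization, the stationary law and the solution of the Poisson equation are Lipschitz in these data. This bounds the increments of $\nu_n$, $\lambda_n$ and $g_n$. The same display then bounds those of $v_n(s)$ and $v_n$.

Let $\Phi(x)=\exp(-e^{-x})$. By Lemma 1c), the last factor of (5) may be replaced by
$$\psi_0(e,\eta)=\Phi(\eta)-\Phi(\eta-f(e)), \tag{6}$$
where $e$ is the last edge of $w$.

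In the nonlattice case, (2) now gives the joint limit law of the first $k$ letters $u$ of $W$, its last edge $e$, and $\eta$. The block $u$ has law $p(\cdot|s)$ and is independent of $(e,\eta)$. The edge has law $p(e)f(e)/h$, and
$$\eta=\Xi+Uf(e).$$
Here $\Xi$ has distribution function $\Phi$, $U$ is uniform on $[0,1]$, and $\Xi,U,e$ are independent.

We have $\iota(W|s)=\iota(W)-I(s,u)$. Put $\bar I(s)=\sum_up(u|s)I(s,u)$. The rows of $K_n$ have a common limit, namely the law of the final state $s'$ of $e$. Also $g_n$ converges to $-\bar I$ plus a constant. Since $\operatorname{Var}\Xi=\pi^2/6$,
$$v_n(s)\to\frac{\pi^2}6+\operatorname{Var}\big(Uf(e)-\bar I(s')\big)+\operatorname{Var}\big(I(s,u)\big).$$
Average over $s$ with the law of $s'$. By the formula of total variance, the last two terms give the variance of $Uf-I$ under the law $p$ weighted by $f/h$. The result is $v(p)$. ∎

**Lemma 4.** *Let $p$ be Diophantine. There is $\gamma>0$ such that, uniformly over $q\in M_k^+(A)$ with $\|q-p\|\le(\log n)^{-1/3}$,*
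$$\lambda_n(q)=\log n+\Lambda(q)+O\big(\exp(-(\log n)^{2\gamma})\big).$$

*Proof.* In this proof $\iota$ and $f$ refer to $q$ unless stated otherwise. Fix a state $u$ and an edge $e=sa$, and let $\psi_1(e,x)=x\psi_0(e,x)$. For $j=0,1$, let $N_j$ be the sum of $q(w)\psi_j(e,\iota(w)-\log n)$ over words beginning with $u$ and ending with $e$.

The transforms $\hat\psi_j(z)=\int e^{zx}\psi_j(e,x)\,dx$ are
$$\hat\psi_0(z)=\Gamma(1-z)\,\frac{e^{zf(e)}-1}z,\qquad\hat\psi_1=\hat\psi_0' .$$
Both are $O(e^{-|\operatorname{Im}z|})$ for $|\operatorname{Re}z|\le1/4$. Let $P_z$ be the matrix on states with entries $q(a'|s')^{1+z}$ in positions $(s',s'\circ a')$. Inversion gives
$$N_j=\frac1{2\pi i}\int_{\operatorname{Re}z=1/\log n}\hat\psi_j(z)\,n^z\,\big(q(u)q(a|s)\big)^{1+z}\,(1-P_z)^{-1}_{u,s}\,dz. \tag{7}$$
On this line the resolvent is $O(\log n)$. The Perron eigenvalue is $1-h(q)z+O(z^2)$. So in a fixed disc $|z|\le c_1$, the resolvent entry is $q(s)/(h(q)z)+O(1)$.

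We next bound the resolvent for $q=p$ and $z=i\tau$, where $|\tau|\ge c_1/2$. Let $\|x\|_\infty=1$ and $\|x-P_{i\tau}x\|_\infty=\kappa$. Each coordinate of $P_{i\tau}x$ is an average of points in the unit disc, with weights at least $c$. Start at a state where $|x|=1$. Every state is reached in $k$ steps, so $|x|\ge1-C\kappa$ everywhere. The same averaging relation then gives, on every edge,
$$|e^{-i\tau f(s'a')}x(s'\circ a')-x(s')|\le C\sqrt\kappa .$$
Apply this to the loops at $0^k$ and $1^k$. If $\kappa$ is small, the two values of $\tau f$ are within $C\sqrt\kappa$ of nonzero multiples of $2\pi$. The Diophantine condition forces $\kappa\ge c(1+|\tau|)^{-C}$. Thus the resolvent is $O((1+|\tau|)^C)$.

Put $\tau_0=(\log n)^{3\gamma}$. For $z$ with $|\operatorname{Im}z|\le\tau_0$ and $|\operatorname{Re}z|\le(\log n)^{-1/3}$, the matrix $P_z$ for $q$ differs by $O(\tau_0(\log n)^{-1/3})$ from $P_{i\operatorname{Im}z}$ for $p$. If $\gamma$ is small, the resolvent therefore exists and is $O(\tau_0^C)$ in this rectangle outside the disc.

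Move the part of (7) with $|\operatorname{Im}z|\le\tau_0$ to the left side of the rectangle. Only the pole at zero is crossed. On the left side $|n^z|=\exp(-(\log n)^{2/3})$. The horizontal sides and the tails contribute $O((\log n)^Ce^{-\tau_0})$. Within the stated error,
$$N_0=\frac{q(u)q(e)f(e)}{h(q)},\qquad N_1=N_0\Big(\gamma_E+\frac{f(e)}2\Big).$$

For a starting state $s_0$, multiply by $q(u|s_0)/q(u)$ and use (5), (6) and Lemma 1c). Within the same error, every row of $K_n$ is the law of the final state of an edge with law $q(e)f(e)/h(q)$, and
$$\ell_n(s_0)=\log n+\gamma_E+\frac{E_qf^2}{2h(q)}-\bar I(s_0).$$
Averaging over $\nu_n$ proves the lemma. ∎

**5.4 The counts.**

Let $p\in M_m^+(A)$ and $k\ge\max(m,1)$. Let $\bar p$ be the vector of probabilities of words of length $m+1$. Let $N(x)$ count these words in $x$ read cyclically. Then $S(x)$ is a function of $N(x)$ and the first and last $k$ letters of $x$.

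The vectors $N(x)$ generate a lattice. Let $\mathcal L_t$ be its part with coordinate sum $t$, let $\mathcal V$ be the real span of $\mathcal L_0$, and let $d_0=\dim\mathcal V$.

The limiting covariance $\Sigma$ of $N(X_1^t)/\sqrt t$ is positive definite on $\mathcal V$. Indeed, if $\omega\cdot N$ has zero limiting variance, then $\omega$ is a constant plus a coboundary. Its sum over any cycle is then proportional to the length, so $\omega\perp\mathcal L_0$.

We need a uniform version of the classical local limit theorem [11].

**Lemma 5.** *Let $q_t\to p$ in $M_k^+(A)$, with the same marginal $\bar p$. Under $q_t$, given any first $k$ letters, consider the law of the last $k$ letters together with $N(X_1^t)$. It is within $o(1)$ in total variation of the product of $p$ on $A^k$ and the discrete Gaussian law on $\mathcal L_t$ with parameters $t\bar p$, $t\Sigma$.*

*In particular, the laws of $S$ under $q_t$ and $p$ differ by $o(1)$ in total variation.*

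*Proof.* Fix the two end states. For $\omega\in\mathcal V$, multiply each transition probability by $e^{i\omega(w)}$, where $w$ is the last $m+1$ letters of the edge. Up to an end factor of modulus one, the Fourier transform of $N$ is an entry of the $(t-k)$th power of this matrix.

By Wielandt's theorem, its spectral radius is $1$ only if the sums of $\omega$ over cycles are proportional to their lengths modulo $2\pi$. This implies that $\omega$ is zero in the torus dual to $\mathcal L_0$. Away from zero the transform is therefore exponentially small, uniformly for $q_t$ near $p$.

Near zero the leading eigenvalue is
$$\exp\big(i\omega\cdot\bar p-\tfrac12\,\omega^{\mathsf T}\Sigma_{q_t}\omega+O(|\omega|^3)\big),\qquad\Sigma_{q_t}\to\Sigma .$$
Fourier inversion and dominated convergence give the asserted point probabilities with uniform error $o(t^{-d_0/2})$. The Gaussian law puts all but an arbitrarily small mass on $O(t^{d_0/2})$ points, which gives convergence in total variation. ∎

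**5.5 Proof of Theorem 1.**

Parse the infinite sequence $X_1X_2\dots$, and put $t_0=\lceil t^{1/3}\rceil$. Let $n_j$ run through the phrase boundaries in $[t_0,t)$. Let $s_j$ be the state at $n_j$, let $W_j$ be the next phrase, and put $\xi_j=\xi_{n_j}(s_j,W_j)$. Write $E_j$ for conditional expectation given $\mathcal F_{n_j}$.

*Step 1: the actual dictionary.* The phrase after a boundary $n$ is $W(X_{n+1}^\infty,D_n^+)$. Here $D_n^+$ consists of the prefixes of the $n$ periodic sequences $X_i^nX_i^n\dots$, $1\le i\le n$. It contains $D_n$ and has at most $n$ words of each length. Thus the conditional probability of $|W_j|>l$ is at most $Cte^{-cl}$. Moreover, $D_n^+\setminus D_n$ has at most $l$ words of length $l$, since their periods must be shorter than $l$.

Let $\mathcal E_n$ be the event that $D_n$ contains every word with $np(w)\ge\log^2n$. Let $\mathcal E$ be the event that $\mathcal E_n$ holds for $t_0\le n\le2t$ and that all phrases starting by time $t$ have length at most $K\log t$. By Lemma 1a), $P(\mathcal E)\to1$ uniformly. On $\mathcal E$ we have $|W_j|\ge c\log t$.

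Suppose $|H(w)|\le C(|w|+\log n)^4$. On $\mathcal E_n$, replacing $D_n^+$ by $D_n$ in (4) costs $O((\log n)^C/n)$. By Lemma 2, the resulting expression differs from $\bar E_{n,s}H$ by $O((\log n)^C/\sqrt n)$ in $L^2$. Summing over all $n$ and $s$, for any such nonrandom functions $H_{n,s}$ we obtain
$$\sum_j\big|E_jH_{n_j,s_j}(W_j)-\bar E_{n_j,s_j}H_{n_j,s_j}\big|=O_P(\sqrt t\log^Ct). \tag{8}$$

For $H=\xi_n(s,\cdot)$ we need more. In (4), $\partial H(w)$ is a bounded function of $s\circ w$, and $p(w|s)/p(w)$ is a bounded function of $s$ and the first $k$ letters. So on $\mathcal E$,
$$|E_j\xi_j|\le C\Delta_{n_j}+\frac{(\log t)^C}{n_j},\qquad\Delta_n=\sum_{u,s}|Z_n^{u,s}-EZ_n^{u,s}| .$$
One new letter adds at most one word of each length to $D_n$. Together with Lemma 1a), this gives $|\Delta_{n+1}-\Delta_n|\le(\log t)^C/n$ on $\mathcal E$. Since the boundaries are at least $c\log t$ apart,
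$$\sum_j|E_j\xi_j|\le\frac C{\log t}\sum_{n=t_0}^{2t}\Delta_n+(\log t)^C. \tag{9}$$
By Lemma 2, this is $O_P(\sqrt{t/\log t})$ uniformly, and $o_P(\sqrt{t/\log t})$ for fixed $p$.

*Step 2: summation over phrases.* Put $f_n=\iota(X_n|X_{n-k}^{n-1})$. Let $\beta_n$ be bounded nonrandom weights with increments $O(1/n)$. On $\mathcal E$,
$$\sum_j\beta_{n_j}\lambda_{n_j}=\sum_{t_0<n\le t}\beta_nf_n-\sum_j\beta_{n_j}\xi_j+O(\log^2t). \tag{10}$$
To see this, insert the definition of $\xi_j$. The terms containing $g_n$ sum by parts to $O(\log t)$. Varying the weight within a phrase costs $O(\log t/n)$ per letter.

By (8), $\sum_jE_j\xi_j^2=O_P(t)$. With (9), this gives $\sum_j\beta_{n_j}\xi_j=O_P(\sqrt t)$. Also, (P1) gives
$$\operatorname{Var}\sum_n\beta_nf_n\le C\sum_n\beta_n^2 .$$
Thus the left side of (10) is $h\sum_n\beta_n+O_P(\sqrt t)$.

Take $\beta_n=b_t/\lambda_n$. The left side is then $|\varphi(X_1^t)|+O(t_0\log t)$. We obtain, uniformly in the source,
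$$|\varphi(X_1^t)|=\mu_t(p)+O_P(\sqrt t),\qquad\mu_t(p)=b_t\sum_{t_0<n\le t}\frac{h(p)}{\lambda_n(p)}. \tag{11}$$
By Lemma 3,
$$\mu_t(p)=th(p)\Big(1+\frac{2\log\log t+O(1)}{\log t}\Big). \tag{12}$$
Set $a_t=th-\mu_t(p)$.

*Step 3: cancellation.* Keep $\beta_n=b_t/\lambda_n$. The likelihood ratio statistic is bounded in probability [4], so
$$(t-m)h_m^*=\sum_{n\le t}f_n+O_P(1).$$
Furthermore,
$$\sum_{t_0<n\le t}(1-\beta_n)^2\le Ct\Big(\frac{\log\log t}{\log t}\Big)^2=o(t/\log t).$$
Subtracting (10) and using (9), we get
$$T_t-a_t=M+o_P\big(\sqrt{t/\log t}\big),\qquad M=\sum_j\beta_{n_j}(\xi_j-E_j\xi_j). \tag{13}$$

*Step 4: the martingale.* By (8), the conditional variances of the terms of $M$ sum to
$$\sum_j\beta_{n_j}^2v_{n_j}(s_j)+O_P(\sqrt t\log^Ct).$$
We may replace $v_n(s)$ by $v_n$ with an error of the same order. Indeed, write
$$\beta_n^2(v_n(\cdot)-v_n)=\tilde g_n-K_n\tilde g_n,$$
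where $\tilde g_n$ is bounded and has increments $O(1/n)$. The sum of $\tilde g_{n_j}(s_j)-\tilde g_{n_j}(s_{j+1})$ is $O(\log t)$. The sum of $\tilde g_{n_j}(s_{j+1})-K_{n_j}\tilde g_{n_j}(s_j)$ is a martingale with bounded increments plus an error covered by (8).

Now apply Step 2 with the weights $\beta_n^2v_n/\lambda_n$. The conditional variances sum to $(1+o_P(1))V_t$, where
$$V_t=h\sum_{t_0<n\le t}\frac{\beta_n^2v_n}{\lambda_n}\sim\frac h{\log t}\sum_{t_0<n\le t}v_n .$$
By (8), the conditional fourth moments sum to $O_P(t)=o_P(V_t^2)$. These are the variance and Lyapunov conditions of the martingale central limit theorem [7, Corollary 3.1]. This proves i). Lemma 3 gives the order of $V_t$ and statement iii).

*Step 5: independence of the counts.* For $\omega\in\mathcal V$, the Poisson equation for the source writes $\omega\cdot(N(X_1^n)-n\bar p)$ as $O(1)$ plus a sum of bounded martingale differences, each a function of one edge. Let $\zeta(w)$ be the sum of these differences along a word $w$ from the current state.

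By optional stopping, the $\zeta(W_j)$ are martingale differences. Their conditional fourth moments are at most $(\log t)^C$. The sum of their conditional variances differs from the sum of the one-letter conditional variances by $O_P(\sqrt t\log^Ct)$. It is therefore $t\,\omega^{\mathsf T}\Sigma\omega+o_P(t)$.

We claim that
$$\bar E_{n,s}(\xi_n\zeta)=o(\sqrt{\log n}). \tag{14}$$
Let $\tau$ be the first $l$ with $\iota(Y_1^l)\ge\log n-\sqrt{\log n}$. The mean of $\big||W|-\tau\big|$ is $O(\sqrt{\log n})$. Given $D_n$, both $|W|$ and $\tau$ are stopping times, so
$$\|\zeta(W)-\zeta(Y_1^\tau)\|_2=O((\log n)^{1/4}).$$
Hence we may replace $\zeta(W)$ by $\zeta(Y_1^\tau)$ in (14). Use (5) and (6), at a cost $O(n^{-c})$. Prefixes of length at most $\tau$ have negligible weight.

Apply (2) at time $\tau$, as in Lemma 2. This replaces $\xi_n$ by a bounded function of $Y_1^k$, with a uniform error $o(1)$. The bounded function contributes $O(1)$, by the martingale property of $\zeta$. The error contributes $o(\sqrt{\log n})$, since $E\zeta(Y_1^\tau)^2=O(\log n)$. This proves (14).

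There are $O(t/\log t)$ phrases on $\mathcal E$. By (8) and (14), the conditional covariances of the two martingales sum to
$$o_P(t/\sqrt{\log t})=o_P(\sqrt{tV_t}).$$

Fix $\kappa\in(0,1)$ and put $t'=\lfloor(1-\kappa)t\rfloor$. Let $M'$ be the part of $M$ with $n_j<t'$, and let $N'=(N(X_1^{t'})-t'\bar p)/\sqrt t$. The preceding estimates also hold for sums stopped at $t'$, and conditionally on $X_1^k$. By the martingale central limit theorem, $M'/\sqrt{V_t}$ is asymptotically independent of $(X_1^k,N')$. If necessary, we pass here to subsequences along which its variance parameter converges.

Apply Lemma 5 to $X_{t'-k+1}^t$. Its counts and those of $X_1^{t'}$ add up to $N(X_1^t)$, apart from a bounded vector determined by the end states. Uniformly in the set $B$,
$$P(S\in B|\mathcal F_{t'})=H_{t,B}(X_1^k,N')+o(1).$$
Here $0\le H_{t,B}\le1$ is a discrete Gaussian probability. It is Lipschitz in $N'$, with a constant depending only on $p$ and $\kappa$. Consequently, for each real $y$,
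$$\sup_B\Big|\operatorname{Cov}\big(e^{iyM'/\sqrt{V_t}},1\{S\in B\}\big)\Big|\to0 .$$
By Step 4, the conditional variances of the terms of $M-M'$ sum to at most $(C\kappa+o_P(1))V_t$. Letting $\kappa\to0$ and using (13) and i), we obtain
$$E\big(e^{iy(T_t-a_t)/\sqrt{V_t}}\,\big|\,S\big)\to e^{-y^2/2}\quad\text{in }L^1 .$$
Given $S$, the words $x$ and $x'$ are independent with the same law, and $G_t=T_t(x)-T_t(x')$. This proves ii). ∎

**5.6 Proof of Theorem 2.**

We first show that, for $q\in Q_k(p)$,
$$\Lambda(q)-\Lambda(p)=-\theta(q)/h(p)+O(\|q-p\|^2). \tag{15}$$
The $(k+1)$-letter marginals of $Q_k(p)\cup\{p\}$ form a relatively open subset of an affine space, and all quantities in (15) are smooth there. So it suffices to differentiate at $p$ in a direction $\dot q$ whose $(m+1)$-letter marginals vanish. We have
$$\dot f(sa)=-\frac{\dot q(sa)}{p(sa)}+\frac{\dot q(s)}{p(s)} .$$
If $H$ depends on the last $m+1$ letters of $sa$, then $E_p(H|s)$ depends on the last $m$ letters of $s$. Hence $E_p(\dot fH)=0$. Taking $H=1$ and $H=f$ shows that the derivatives of $h$ and $Ef^2$ vanish. Taking $H=E_p(I|X_{-k}^0)$ gives $E_p(\dot fI)=0$.

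Also $E_p(f\dot I)=0$. Indeed, the derivative of $\log q(X_1^k|X_{-k+1}^0)$ has mean zero given the past. The other term of $\dot I$ is $-\dot q(X_1^k)/p(X_1^k)$, and $E_p(f|X_1^k)$ depends only on $X_1^m$.

Thus the derivative of $E(fI)$ is that of $E_qF_p$, which proves (15).

By Lemma 5, the law of the shuffle of a sample from $q_t$ is within $o(1)$ of $p$ in total variation. So (11) gives
$$G_t=\mu_t(p)-\mu_t(q_t)+O_P(\sqrt t),$$
and $\sqrt t=o(t\delta_t)$. We have the identity
$$\mu_t(p)-\mu_t(q_t)=b_t\sum_{t_0<n\le t}\left(\frac{\delta_t}{\lambda_n(q_t)}+h(p)\,\frac{\lambda_n(q_t)-\lambda_n(p)}{\lambda_n(q_t)\lambda_n(p)}\right). \tag{16}$$
The first terms contribute $(1+o(1))t\delta_t$.

If $\|q_t-p\|\le(\log t)^{-1/3}$, then Lemma 4 and (15) give, uniformly in $n$,
$$\lambda_n(q_t)-\lambda_n(p)=-\theta_t/h(p)+O(\delta_t).$$
The second terms then contribute $-(1+o(1))t\theta_t/\log t+o(t\delta_t)$.

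Otherwise $\delta_t\ge c(\log t)^{-2/3}$. By Lemma 3 the second terms contribute $O(t/\log t)=o(t\delta_t)$, and $t\theta_t/\log t$ is also $o(t\delta_t)$. ∎

**5.7 Proof of Theorem 3.**

Let $\bar\mu_t$ be the midpoint of $\mu_t(p)$ and $\mu_t(q_t)$. In cases i) and ii), the evaluation of (16) shows that the distance between these two numbers is of larger order than $\sqrt t$.

In case i), with probability tending to one,
$$|\varphi(x)|<\bar\mu_t<|\varphi(x')| .$$
So the conditional probability in the definition of the shuffle test tends to $0$ in probability. In case ii) both inequalities are reversed, and it tends to $1$.

Now consider any calibrated test in case ii). Under $p$ we have $|\varphi(x)|<\bar\mu_t$ with probability tending to one. The level condition therefore gives
$$p\{c_t(S)>\bar\mu_t\}\le\alpha+o(1).$$
By Lemma 5 the same bound holds under $q_t$. Under $q_t$, rejection implies $c_t(S)>\bar\mu_t$, apart from an event of probability $o(1)$. This proves ii).

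For iii), note that $(t-m)h_m^*=th(p)+O_P(\sqrt t)$ under $q_t$. By (11) and (12),
$$T_t=t\delta_t-(2h(p)+o_P(1))\,t\,\frac{\log\log t}{\log t},$$
which gives both assertions. ∎

**5.8 Proofs of the claims.**

*Claim 1.* For $m=0$ we have $I=0$, so $F_p=0$. Let $m\ge1$ and $u=0^{2m-1}$. Add $\varepsilon$ to the probabilities of $0u0$ and $1u1$, and subtract it from those of $0u1$ and $1u0$. Both $2m$-letter marginals are unchanged. For small $\varepsilon\ne0$ this defines a source in $Q_{2m}(p)$, with
$$\delta=\tfrac12J\varepsilon^2+O(|\varepsilon|^3),\qquad J=\sum_{a,a'\in\{0,1\}}\frac1{p(aua')} .$$
As functions of $X_{-m}^m$, the variable $f$ does not depend on the last letter and $I$ does not depend on the first. Hence $\theta=\varepsilon B_1B_2$, where
$$B_1=\log\frac{p(0|10^{m-1})}{p(0|0^m)},\qquad B_2=\log\frac{p(0|0^m)}{p(1|0^m)}-\log\frac{p(0^m)}{p(0^{m-1}1)} .$$
These are analytic functions of $p$, and $B_1\not\equiv0$.

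The ratio $p(0^m)/p(0^{m-1}1)$ is an average, with positive weights, of the ratios $p(0|a0^{m-1})/p(1|a0^{m-1})$, $a\in A$. So $B_2>0$ when the ratio for $a=0$ is strictly the largest. Thus $B_1B_2\ne0$ almost everywhere. Reversing the direction of the perturbation if necessary, we obtain
$$c=|B_1B_2|\sqrt{2/J}>0 .\qquad∎$$

*Claim 2.* For an upper bound, suppose there were sources $q\to p$ and sample sizes with power below $1/2$ whose logarithms exceed the stated value by a fixed factor. In ii), take this value to be $(\log(1/\delta))^{1/\gamma}$. Along a subsequence, this contradicts Theorem 3 iii) or i).

For a lower bound, choose $\log t$ to be asymptotically a fixed fraction, less than one, of the stated value. Then apply Theorem 3 iii) or ii). In all these cases the condition $\delta\ge\exp(-(\log t)^\gamma)$ eventually holds. ∎
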